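\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}

\title[Gaussian costs in planar potential games]{Gaussian Costs Round
First-Order Transitions in Planar Cournot Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Gibbs equilibrium of potential games on the square lattice with
bounded strategies, finite-range interactions of either sign, and Cournot
competition that is uniform or falls off like $r^{-w}$, $w\ge1$. Marginal
costs have independent Gaussian fluctuations of size $\eps>0$. We prove that a
subsidy of size $\eps/L$, paid in any fixed spatial pattern, moves the mean
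output in that pattern by at most $C\kappa/(\eps(\log L)^{3/4})$. Here $\kappa$
bounds $\eps$ and the interaction strengths, and $C$ does not depend on the
temperature or the number of agents. In particular, arbitrarily weak centered
Gaussian fields destroy checkerboard and periodic stripe order in the planar
dipolar and Coulomb Ising models, which lie outside the range $w>3$ of the
Aizenman--Wehr argument. For general finite-range models with finitely many
states, we improve the known bound on the influence of the boundary of an
$N\times N$ square from an inverse power of $\log\log N$ to $(\log N)^{-3/4}$.
By a theorem of Ding and Wirth, no better rate holds uniformly over that class.
\end{abstract}

\maketitle

\section{Introduction}

When the agents of a potential game \cite{MS} revise their decisions with logit
errors, their stationary behavior is a Gibbs measure \cite{Bl}. Campbell
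\cite{C} obtained the same measure from noisy gradient dynamics and applied it
to Cournot competition among agents on a lattice. In his models the output of a
rival at distance $r$ lowers an agent's price, either uniformly or in
proportion to $r^{-w}$ with $w\ge1$, while a local term rewards neighbors who
act alike. With two strategies these are Ising models with competing
interactions. In the plane, $w=3$ is the dipolar model and $w=1$ is the Coulomb
model. Drawing on the physics literature, Campbell described checkerboard,
striped and maze-like markets; see \cite{GS,FG} for rigorous work on striped
ground states. He then asked whether a version with random marginal costs would
have a phase transition.

Random costs are a random field. Imry and Ma \cite{IM} predicted, and Aizenman
and Wehr \cite{AW} proved, that in two dimensions a random field removes any
jump of the quantity to which it is coupled. The proof compares the random
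energy in a square of side $N$ with the interaction across its boundary, and it
needs the latter to be $O(N)$. For a power law this means $w>3$. The boundary
interaction can be of order $N\log N$ in the dipolar model and $N^3$ in the
Coulomb model, so neither is covered. Simulations of the planar Coulomb model
with uniformly distributed fields have in fact been read as showing
checkerboard order at weak disorder \cite{BMA}.

One would also like to know how large a market must be before its order is
lost. This is well understood for the nearest-neighbor ferromagnet, where
monotonicity is available. Boundary influence decays exponentially
\cite{DX,AHP}, and Ding and Wirth \cite{DW} showed that a Gaussian field of size
$\eps$ breaks up the ground state at the length $\exp(\Theta(\eps^{-4/3}))$.
The rounding length of the random-bond Potts model is studied in \cite{RL}.
Competing interactions destroy monotonicity. Without it, the best general
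estimate we know is that of Dario, Harel and Peled \cite{DHP}, who bound the
influence of the boundary on the spatial average by an inverse power of
$\log\log N$.

This paper settles both points for Gaussian disorder in the plane. Rounding
holds for every repulsive power law with $w\ge1$, which is the whole range in
\cite{C}, and for uniform competition, with any bounded finite-range
interaction added. Order in the quantity coupled to the disorder is lost by the
length $\exp(C\eps^{-4/3})$, at every temperature. Thus the Ding--Wirth length
is an upper bound for all of these systems, monotone or not.

The proof runs two independent markets, one subsidized and one taxed, and
exchanges their agents inside a random region. The frontier of the region is
bent at many scales to profit from the costs. Bending an interface in this way
goes back to Binder \cite{Bi}. The exponent $3/4$ comes from the matching
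theorem of Leighton and Shor \cite{LS,T} and was brought to random fields in
\cite{DW}. Moving the disorder together with the spins is an idea used by Ding
and Zhuang \cite{DZ}, and Biskup, Chayes and Kivelson \cite{BCK} exploited the
fact that a repulsive tail favors cutting a magnetized state into pieces.

Two further ingredients make the argument work. The first is a Gaussian
coupling, in the spirit of stochastic localization \cite{E}. It makes the
frontier correlated with the costs but independent of the configurations being
exchanged, and it takes the place of monotonicity. The second is a random
dilation of the region, chosen so that the averaged long-range interaction
across the frontier is a positive definite form up to its diagonal. It takes
the place of a bound on the boundary energy. The main theorems are stated in
Section~\ref{S:games}, applied in Sections~\ref{S:cournot}--\ref{S:finite}, and
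proved in the appendices.

\section{Potential Games and Random Payoffs}\label{S:games}

The agents occupy $\Lambda=\{1,\dots,N\}^2$. Agent $x$ chooses $q_x$ from a
compact set $S\subset[-1,1]$, which carries a reference probability measure
$\nu$. The potential is
\begin{equation}\label{E:V}
\begin{aligned}
V(q)={}&\sum_x h_x(q_x)+\sum_x U_x(q)+\eps\sum_x\eta_xf_x(q)\\
&-\sum_{\{x,y\}}\Big(\frac{b_0}{N^2}+\frac{b}{|x-y|^w}\Big)q_xq_y,
\end{aligned}
\end{equation}
where the last sum is over unordered pairs of distinct agents and $|\cdot|$ is
the Euclidean norm. We assume throughout:
\begin{enumerate}
\item[(i)] $b_0\ge0$, $b\ge0$ and $w\ge1$;
\item[(ii)] $\eps>0$, and the $\eta_x$ are independent standard Gaussians;
\item[(iii)] $h_x$, $U_x$ and $f_x$ are continuous, $|f_x|\le1$, and $U_x$ and
$f_x$ depend only on the $q_y$ with $|y-x|\le R$.
\end{enumerate}
Random marginal costs correspond to $f_x=q_x$. No symmetry, monotonicity or
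translation invariance is assumed, and the $h_x$ may be arbitrarily large. Let
$\kappa$ be any number with
\[
\kappa\ge\eps+b_0+b+N^{-2}\sum_x\|U_x\|_\infty .
\]
Constants $C,c>0$ depend only on $R$ and $w$ and may change from line to line.

Fix a temperature $T>0$. For a continuous function $W$ on $S^\Lambda$, write
$\br{\cdot}_W$ for the average in the probability measure proportional to
$e^{(V+W)/T}d\nu^\Lambda$, and put $\br{\cdot}=\br{\cdot}_0$. The average over
the disorder is $\E$. A \emph{pattern} is a nonrandom
$\theta\in[-1,1]^\Lambda$. Its order parameter, and the mean response to a
subsidy of size $t$, are
\[
M_\theta(q)=N^{-2}\sum_x\theta_xf_x(q),\qquad
m_\theta(t)=\E\br{M_\theta}_{tN^2M_\theta}.
\]
The function $m_\theta$ is the derivative of the mean free energy per agent,
and it is nondecreasing. A first-order transition is a jump of $m_\theta$ in
the limit of infinitely many agents.

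\begin{theorem}\label{T:response}
Assume \textup{(i)--(iii)}. For every $N$, $T>0$, pattern $\theta$, $L\ge2$
and $0\le t\le\eps/L$,
\[
m_\theta(t)-m_\theta(-t)\le\frac{C\kappa}{\eps(\log L)^{3/4}}.
\]
\end{theorem}

The next theorem allows an arbitrary intervention of small size per agent, even
one chosen after the disorder is known. It also controls many patterns at once.

\begin{theorem}\label{T:robust}
Assume \textup{(i)--(iii)} and let $L\ge2$. Let $\Theta$ be a finite set of
patterns with $\log(2|\Theta|)\le N^2/L^2$. Let $W$ depend measurably on $\eta$,
with $\E\|W\|_\infty\le\kappa N^2/L$. Then
\begin{align}
\E\max_{\theta\in\Theta}\big|\br{M_\theta}_W-m_\theta(0)\big|
&\le\frac{C\kappa}{\eps(\log L)^{3/4}},\label{E:robust1}\\
\E\Big\langle\max_{\theta\in\Theta}|M_\theta-m_\theta(0)|\Big\rangle_W
&\le\frac{C(\kappa+T)}{\eps(\log L)^{3/4}}.\label{E:robust2}
\end{align}
\end{theorem}

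Both theorems are proved in Appendix~\ref{S:B}. Since $C$ does not depend on
$T$, the bounds persist in the perfectly rational limit $T\to0$.

\section{Example: Cournot Oligopoly with Random Costs}\label{S:cournot}

Let firm $x$ produce $q_x\in[\underline q,\bar q]\subset[0,1]$ at marginal cost
$c_0-\eps\eta_x$. Following \cite{C}, let its inverse demand be
\[
p_x=a_x-\frac{b_0}{N^2}\sum_yq_y-b\sum_{y\ne x}\frac{q_y}{|x-y|^w}
+\delta\sum_{|y-x|=1}q_y .
\]
The profits $q_x(p_x-c_0+\eps\eta_x)$ have the potential \eqref{E:V}, with
$f_x=q_x$ and
\[
h_x=(a_x-c_0)q_x-\frac{b_0}{N^2}q_x^2,\qquad
U_x=\frac\delta2\sum_{|y-x|=1}q_xq_y .
\]
We may take $\kappa=\eps+b_0+b+2|\delta|$, whatever the intercepts $a_x$ are.
Applying Theorem~\ref{T:response} to all patterns gives the following.

\begin{corollary}\label{C:cournot}
Assume \textup{(i)} and \textup{(ii)}. If every intercept $a_x$ is replaced by
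$a_x+t\theta_x$, where $0<t\le\eps/2$ and $\theta$ is a pattern, then the mean
of $N^{-2}\sum_x\theta_xq_x$ changes by at most
$C\kappa\,\eps^{-1}(\log(\eps/t))^{-3/4}$.
\end{corollary}

In particular, mean output per firm is continuous in the level of demand,
uniformly in the number of firms and in their degree of rationality. This holds
however strong the local term $\delta$ is.

\section{Example: Checkerboards and Stripes in the Minority Game}

Now let $S=\{-1,1\}$ with equal weights, so that each agent buys or sells. Take
\begin{equation}\label{E:mg}
V(q)=\delta\!\!\sum_{\{x,y\}:|x-y|=1}\!\!q_xq_y
-\sum_{\{x,y\}}\Big(\frac{b_0}{N^2}+\frac b{|x-y|^w}\Big)q_xq_y
+\eps\sum_x\eta_xq_x ,
\end{equation}
with $\kappa=\eps+b_0+b+2|\delta|$. For $\eps=0$ this includes both planar
minority games of \cite{C}. Periodic order is measured by
\[
\mathcal P(q)=\sup_{k\in\mathbb R^2}\Big|N^{-2}\sum_xe^{ik\cdot x}q_x\Big| .
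\]
It equals $1$ for aligned and checkerboard configurations. For stripes of any
fixed width it is at least $2/\pi-o(1)$. Orientational order, which
distinguishes stripes from mazes, is measured by
\[
\mathcal O(q)=N^{-2}\Big|\sum_{\text{horizontal bonds}}q_xq_y
-\sum_{\text{vertical bonds}}q_xq_y\Big| .
\]

\begin{corollary}\label{C:stripes}
Consider \eqref{E:mg} under \textup{(i)} and \textup{(ii)}. Let
$2\le L\le\sqrt N$ and $\|W\|_\infty\le\kappa N^2/L$. Then
\[
\E\br{\mathcal P}_W\le\frac{C(\kappa+T)}{\eps(\log L)^{3/4}}.
\]
If in addition each bond strength $\delta$ is replaced by
$\delta+\eps\eta_{xy}$, with further independent standard Gaussians, then
$\E\br{\mathcal O}_W$ obeys the same bound.
\end{corollary}

\begin{proof}
We may assume $N\ge12$. Apply \eqref{E:robust2} to the $2N^4$ patterns
$\cos(k\cdot x)$ and $\sin(k\cdot x)$ with $k\in2\pi N^{-2}\{1,\dots,N^2\}^2$.
The symmetry $(q,\eta)\mapsto(-q,-\eta)$ gives $m_\theta(0)=0$. Restricting $k$
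to this grid changes $\mathcal P$ by at most $C/N$.

For the second claim, let $f_x$ be the product of the two decisions on the
horizontal bond to the right of $x$, and zero if there is no such bond.
Condition on the costs and the vertical bonds, and absorb them in $h_x$ and
$U_x$. The bound in Theorem~\ref{T:response} is linear in $\kappa$, so it
survives averaging over these variables. Lemma~\ref{L:fluct} and the remark
after it then give \eqref{E:robust2} for the horizontal bond average, centered
at its mean over all the disorder. The same holds for vertical bonds. The two
means agree by reflection in the diagonal of $\Lambda$.
\end{proof}

Take $L=\sqrt N$ and $T\le\kappa$. The mean periodic order is then below any
given $\gamma>0$ once $\log N\ge C(\kappa/(\gamma\eps))^{4/3}$. For weak
disorder this length is very large, so the result is compatible with stripes
and checkerboards in simulations of moderate size.

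\section{Example: Finite-Range Games and the Optimal Rate}\label{S:finite}

Let $S$ be finite and $b_0=b=0$. Suppose that $h_x,U_x,f_x,\eta_x$ are given
for all $x\in\mathbb Z^2$ and satisfy (ii) and (iii), and that
$\kappa\ge\eps+\sup_x\|U_x\|_\infty$. Freeze the agents outside $\Lambda$ at a
configuration $\tau$. Let $M^\tau$ be the Gibbs average of
$N^{-2}\sum_{x\in\Lambda}f_x$. Its dependence on $\tau$ is the quantity
estimated in \cite{DHP}.

\begin{corollary}\label{C:bc}
For these games, every $N\ge2$ and every $T>0$,
\begin{equation}\label{E:bc}
\E\max_{\tau,\tau'}|M^\tau-M^{\tau'}|\le\frac{C\kappa}{\eps(\log N)^{3/4}}.
\end{equation}
\end{corollary}

\begin{proof}
Keep in $V$ the terms $U_x$ and $\eps\eta_xf_x$ whose $R$-neighborhood lies in
$\Lambda$. At most $CN$ other such terms involve agents of $\Lambda$. Put them
in $W$, with $\tau$ chosen to maximize or to minimize $M^\tau$. Then
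$\E\|W\|_\infty\le C_1\kappa N$ for a constant $C_1\ge1$. Apply
\eqref{E:robust1} with $L=N/C_1$ and $\theta\equiv1$. The omitted $f_x$ change
the average by at most $C/N$, and the case $N<2C_1$ is trivial.
\end{proof}

\begin{proposition}\label{P:sharp}
For every $\eps\le1$ and every $N$ larger than an absolute constant, there is a
game of this kind, with $R=1$ and $\kappa=3$, such that for small $T$ the left
side of \eqref{E:bc} is at least $c\min\{1,\eps^{-1}(\log N)^{-3/4}\}$.
\end{proposition}

\begin{proof}
We use the following consequence of the main theorem of \cite{DW}. There is
$c_1>0$ such that, for large $N$ and $0<\eps'\le c_1(\log N)^{-3/4}$, the Ising
ferromagnet on $[-N,N]^2$ with field $\eps'\eta$ has this property: the mean
ground-state spins at the origin under plus and minus boundary conditions
differ by at least $1/2$. By monotonicity in the domain, the same holds at every
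site for the model on $\Lambda$.

Take $S=\{-1,1\}$, $h_x=0$, $U_x=\frac12\sum_{|y-x|=1}q_xq_y$ and
$f_x=\gamma q_x$, where $\gamma=\min\{1,c_1\eps^{-1}(\log N)^{-3/4}\}$. This is
the Ising model with $\eps'=\gamma\eps$. Now let $T\to0$.
\end{proof}

\section{Conclusion}

In the plane, Gaussian marginal costs of any size remove every jump of mean
output from the Cournot games of \cite{C}. With centered costs they remove all
periodic order from the minority games. If the local couplings have Gaussian
noise as well, orientational order disappears too. Neither a maze-like nor a
paramagnetic state is excluded.

The results concern spatial averages of quantities coupled to the disorder.
They do not prove uniqueness of the Gibbs state, and they leave continuous or
glassy transitions open. The rate is optimal over the class as a whole, but a
particular game may lose its order much faster, and we prove no matching lower
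bound when $b>0$. The dimension matters: in three dimensions the ferromagnet
keeps its order under a weak random field \cite{BK}.

\appendix

\section{Construction of the Random Frontier}\label{S:A}

Fix an integer $n\ge2$ and put
\[
\alpha=n^{-1/2},\qquad \ell=2^n,\qquad K=16^n .
\]
The letters $I,J$ run over the dyadic subintervals of $[0,1]$ of length
$2^{-j}$, $0\le j<n$. There are fewer than $2^n$ of them. Let $Y_I$ be
independent standard Gaussians, and let
$\varphi_I(s)=\alpha\operatorname{dist}(s,\mathbb R\setminus I)$ be the tent
over $I$. Define
\[
u=\sum_J\operatorname{sgn}(Y_J)\varphi_J,\qquad
u_I=\sum_{J\supsetneq I}\operatorname{sgn}(Y_J)\varphi_J .
\]
Then $|u|\le\alpha$ and $|u_I|+\varphi_I\le\alpha<1$. The function $u_I$ is
affine on $I$, with slope at most $\sqrt n$ in absolute value. Set
\begin{align*}
A_0&=\{(s,r):0\le s\le1,\ -1\le r\le u(s)\},\\
B_I&=\{(s,r):s\in I,\ |r-u_I(s)|\le\varphi_I(s)\}.
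\end{align*}
The parallelogram $B_I$ has area $\alpha|I|^2/2$ and diameter at most
$3\sqrt n|I|$, and it lies in a strip of width $\alpha|I|$. It depends only on
the $Y_J$ with $J\supsetneq I$. Let $e_I^0=|B_I|^{-1/2}1_{B_I}$, a unit vector
in $L^2(\mathbb R^2)$.

\begin{lemma}\label{L:frontier}
Let $O$ be an independent uniform rotation.
\begin{enumerate}
\item[(a)] The expected perimeter of $A_0$ is at most $5$.
\item[(b)] $\sum_I(\int e^0_Iv)^2\le9\int v^2$ for all $v\in L^2(\mathbb R^2)$.
\item[(c)] $\E\sum_IY_I\int_{A_0}e_I^0\ge cn^{3/4}$.
\item[(d)] The function $D_0(z)=\E\sum_I|B_I\cap(B_I+Oz)|/|B_I|$ has $L^2$ norm
at most $C\log n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) At almost every $s$, the slope $u'(s)$ is $\alpha$ times a sum of $n$
independent signs. So $\E|u'(s)|\le1$, and the graph has mean length at most
$2$. The other three sides have length $1$.

(b) The inner product of $e_I^0$ and $e_J^0$ vanishes unless the intervals are
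nested. It is at most $|J|/|I|$ when $J\subset I$. Schur's test with weights
$|I|^{1/2}$ bounds the norm of the Gram matrix by
$1+2\sum_{i\ge1}2^{-i/2}<9$.

(c) On $I$ write $u=u_I+\operatorname{sgn}(Y_I)\varphi_I+r_I$. The remainder
$r_I$ does not involve $Y_I$, and $|r_I|\le\alpha|I|/2$. Changing the sign of
$Y_I$ from minus to plus increases $|A_0\cap B_I|$ by
\[
\int_I(2\varphi_I-|r_I|)_+\ge\int_I\big(2\varphi_I-\alpha|I|/2\big)_+
=|B_I|/4 .
\]
So the term indexed by $I$ is at least $c|B_I|^{1/2}$. Finally,
$\sum_I|B_I|^{1/2}=n\sqrt{\alpha/2}$.

(d) For a fixed $B_I$, the probability that it meets $B_I+Oz$ is at most
$\alpha|I|/|z|$, by the strip bound. It is zero if $|z|>3\sqrt n|I|$. Hence
\[
D_0(z)\le\sum_{j<n:\ 2^j\le3\sqrt n/|z|}\min\Big\{2^j,\frac{\alpha}{|z|}\Big\}
\le\min\Big\{2^n,\frac{C\alpha\log n}{|z|}\Big\},
\]
and $D_0(z)=0$ for $|z|>3\sqrt n$. Splitting the integral at $|z|=2^{-n}$ gives
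$\int D_0^2\le\pi+C\alpha^2n\log^2n\le C\log^2n$.
\end{proof}

We now place the figure in the plane. Let $\lambda>0$ be independent of $Y$ and
$O$, with probability density
\begin{equation}\label{E:dilation}
\frac{e^{-\lambda^2}-e^{-4\lambda^2}}{\sqrt\pi\,\lambda^2}.
\end{equation}
All its positive moments are finite. A \emph{placement} is a map
$g(z)=z_0+\lambda K\,Oz$. Put $A=g(A_0)$, $\chi_z=1_A(z)$ and
$e_I=|g(B_I)|^{-1/2}1_{g(B_I)}$. For a quantity $X$ depending on the placement,
write
\[
\I[X]=\int_{\mathbb R^2}\E X\,dz_0 ,
\]
where $\E$ includes $\lambda$, $O$, $Y$ and any other randomness in $X$. This
average is invariant under translations and rotations of the plane. The density
\eqref{E:dilation} is chosen for the following lemma.

\begin{lemma}\label{L:pd}
For $x,y\in\mathbb R^2$ we have $\I|\chi_x-\chi_y|\le CK|x-y|$. If $w\ge1$,
then for every $d\in[-2,2]^\Lambda$,
\begin{equation}\label{E:pd}
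\sum_{\{x,y\}}\frac{d_xd_y}{|x-y|^w}\,\I|\chi_x-\chi_y|\ge-CKN^2 .
\end{equation}
\end{lemma}

\begin{proof}
For $|z|=r>0$ let $\phi(r)=r^{-1}\E|A_0\triangle(A_0+Oz)|$. By
Lemma~\ref{L:frontier}(a), $\phi\le5$. Also $\phi(r)\le4/r$, and the triangle
inequality for symmetric differences gives $\phi(2r)\le\phi(r)$. By scaling,
$\I|\chi_x-\chi_y|=|x-y|\,p(x-y)$, where
\[
p(z)=K\,\E\Big[\lambda\,\phi\Big(\frac{|z|}{\lambda K}\Big)\Big]\le CK .
\]
This proves the first claim. Insert \eqref{E:dilation}, and substitute
$r=|z|/(\lambda K)$ in its first term and $r=|z|/(2\lambda K)$ in its second.
Both integrals converge for $z\ne0$, and we get
\[
p(z)=\frac K{\sqrt\pi}\int_0^\infty e^{-|z|^2/(Kr)^2}
\big(\phi(r)-\phi(2r)\big)\frac{dr}r .
\]
Thus $p$ is a positive mixture of Gaussians. By monotone convergence it extends
to a positive definite function with $p(0)\le CK$.

The function $k(x)=|x|^{1-w}$ on $\mathbb Z^2\setminus\{0\}$ also has a positive
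definite extension, with $k(0)\le C$. For $w=1$ take $k\equiv1$. For $w>1$,
$k(x)$ is a positive multiple of $\int_0^\infty s^{(w-3)/2}e^{-s|x|^2}ds$. The
part $s\le1$ is positive definite and finite at $0$. The part $s>1$ is summable
over $x\ne0$, and it becomes positive definite when its value at $0$ is set
equal to that sum.

The product $kp$ is therefore positive definite, and
\[
\sum_{x\ne y}d_xd_y\,(kp)(x-y)\ge-k(0)p(0)\sum_xd_x^2\ge-CKN^2 .\qedhere
\]
\end{proof}

For a site $x$, let $e_{I,x}$ be the integral of $e_I$ over the unit square
centered at $x$. Averaging over unit squares is a contraction in $L^2$. Hence
$\sum_xe_{I,x}^2\le1$, and Lemma~\ref{L:frontier}(b) holds for these lattice
vectors too. Put
\[
v_{I,x}^+=\chi_xe_{I,x},\qquad v_{I,x}^-=(1-\chi_x)e_{I,x},\qquad
D^\pm(x,y)=\sum_I\I[v^\pm_{I,x}v^\pm_{I,y}] .
\]

\begin{lemma}\label{L:lattice}
Let $x,x'$ be sites with $|x-x'|\le R+3\ell$. Then
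\begin{enumerate}
\item[(a)] $\sum_I\I\big[(1+|Y_I|)\,|\chi_x-\chi_{x'}|\,e_{I,x}\big]\le CK$;
\item[(b)] $\Gamma:=\sum_I\I[Y_I\chi_xe_{I,x}]$ does not depend on $x$, and
$\Gamma\ge cKn^{3/4}-CK$;
\item[(c)] $\|D^\pm(x,\cdot)\|_2\le CK\log n$ and
$\|D^\pm(x,\cdot)-D^\pm(x',\cdot)\|_2\le CK$.
\end{enumerate}
\end{lemma}

\begin{proof}
For arbitrary points $x,x',z$ of the plane, Cauchy--Schwarz and
Lemma~\ref{L:pd} give
\begin{equation}\label{E:cs}
\I\big[(1+|Y_I|)\,|\chi_x-\chi_{x'}|\,e_I(z)\big]\le C\sqrt{K|x-x'|}.
\end{equation}
Since $2^n\sqrt{K\ell}\le K$, this proves (a).

For (b), replace $\chi_xe_{I,x}$ by the integral of $\chi_ze_I(z)$ over the
unit square at $x$. By \eqref{E:cs} this changes $\Gamma$ by at most $CK$.
After the replacement, integration over $z_0$ gives
\[
\E\sum_IY_I\int_Ae_I=K\,\E\lambda\cdot\E\sum_IY_I\int_{A_0}e_I^0 .
\]
Now use Lemma~\ref{L:frontier}(c).

For (c), note that $0\le D^\pm(x,y)\le\sum_I\I[e_{I,x}e_{I,y}]$. The last sum
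is the average of $\E D_0((z'-z)/(\lambda K))$ over $z$ and $z'$ in the unit
squares at $x$ and $y$. Jensen's inequality and Lemma~\ref{L:frontier}(d) give
\[
\sum_yD^\pm(x,y)^2\le K^2\,\E\lambda^2\int D_0^2\le CK^2\log^2n .
\]
By Minkowski's inequality, the second norm in (c) is at most
\[
\sum_I\I|v^\pm_{I,x}-v^\pm_{I,x'}|
\le\sum_I\I\big[|\chi_x-\chi_{x'}|e_{I,x}\big]+\sum_I\I|e_{I,x}-e_{I,x'}| .
\]
The first sum is covered by (a). The ratio of the perimeter of $B_I$ to
$|B_I|^{1/2}$ is at most $Cn$ and is unchanged by $g$. So the second sum is at
most $C2^nn|x-x'|\le CK$.
\end{proof}

\section{Proof of the Response Bounds}\label{S:B}

We begin with a standard consequence of convexity and Gaussian concentration.

\begin{lemma}\label{L:fluct}
Let $s>0$, and suppose $m_\theta(s)-m_\theta(-s)\le\Delta$ for all $\theta$ in
a finite set $\Theta$. For any $W$, the left side of \eqref{E:robust1} is at most
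\[
\Delta+\frac{2\E\|W\|_\infty}{sN^2}+\frac{C\eps\sqrt{\log(2|\Theta|)}}{sN}.
\]
The left side of \eqref{E:robust2} obeys the same bound with
$T\log(2|\Theta|)/(sN^2)$ added.
\end{lemma}

\begin{proof}
The hypothesis also holds for $-\theta$. For $\theta\in\Theta\cup(-\Theta)$ put
\[
Z_\theta=sN^2\big(M_\theta-m_\theta(0)\big),\qquad
X_\theta=T\log\br{e^{Z_\theta/T}}.
\]
Then $\E X_\theta=N^2\int_0^s(m_\theta(r)-m_\theta(0))\,dr\le sN^2\Delta$.
Each derivative $\partial X_\theta/\partial\eta_x$ is at most $2\eps$ in absolute
value. Gaussian concentration therefore gives
\[
\E\max_\theta X_\theta\le sN^2\Delta+C\eps N\sqrt{\log(2|\Theta|)} .
\]
By Jensen's inequality,
\begin{align*}
\br{Z_\theta}_W&\le T\log\br{e^{Z_\theta/T}}_W\le X_\theta+2\|W\|_\infty,\\
\br{\max_\theta Z_\theta}_W&\le\max_\theta X_\theta+2\|W\|_\infty
+T\log(2|\Theta|).
\end{align*}
Take maxima and expectations, and divide by $sN^2$.
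\end{proof}

The proof is unchanged if each agent carries three Gaussian variables instead
of one, each multiplying a function bounded by $\eps$. This is the form used in
Corollary~\ref{C:stripes}.

Next we couple the disorder to the frontier. Fix a placement, regard
$e_I=(e_{I,x})_{x\in\Lambda}$ as a vector, and put
$\Sigma=\frac19\sum_Ie_Ie_I^{\mathsf T}$. By Lemma~\ref{L:frontier}(b),
$0\le\Sigma\le1$. Let $\xi^+,\xi^-,\xi'$ be standard Gaussian vectors in
$\mathbb R^\Lambda$, independent of each other and of $Y$.

\begin{lemma}\label{L:gauss}
The following vector is a standard Gaussian:
\[
\tilde\xi=\tfrac13\sum_IY_Ie_I+(1-\Sigma)\xi^-+(\Sigma-\Sigma^2)^{1/2}\xi' .
\]
\end{lemma}

\begin{proof}
Given $Y$, it is Gaussian with mean $\frac13\sum_IY_Ie_I$ and covariance
$1-\Sigma$. So for $k\in\mathbb R^\Lambda$,
\[
\E e^{ik\cdot\tilde\xi}=e^{-|k|^2/2}\,
\E\prod_I\exp\Big(\frac i3Y_I\,k\cdot e_I+\frac1{18}(k\cdot e_I)^2\Big).
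\]
The vector $e_I$ depends only on the variables of longer intervals. Integrate
the $Y_I$ in order of increasing length. Each factor contributes $1$.
\end{proof}

For the main estimate take $\theta\equiv1$. Let
$V^\pm(q;\eta)=V(q)\pm t\sum_xf_x(q)$, with Gibbs averages $\br{\cdot}^\pm$ and
partition functions $\mathcal Z^\pm(\eta)$. Put
\[
\mu_x^\pm=\E\br{f_x}^\pm,\qquad\psi_x^\pm=\br{f_x}^\pm-\mu_x^\pm,\qquad
\Delta=N^{-2}\sum_x(\mu_x^+-\mu_x^-).
\]
Thus $\Delta=m_\theta(t)-m_\theta(-t)\in[0,2]$. When $N\ge K^2$, partition
$\Lambda$ into rectangles $Q$ with sides between $\ell$ and $2\ell$, and set
\[
\rho^\pm=N^{-2}\sum_Q\E\Big|\sum_{x\in Q}\psi_x^\pm\Big|\le2 .
\]

\begin{lemma}\label{L:exchange}
If $N\ge K^2$ and $0\le t\le\eps/K$, then
\[
n^{3/4}\Delta\le\frac{C\kappa}\eps
+C\big(\sqrt{\rho^+}+\sqrt{\rho^-}\big)\log n .
\]
\end{lemma}

\begin{proof}
\emph{The exchange.} Fix a placement. Let $\zeta^\pm$ equal $\xi^\mp$ on $A$ and
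$\xi^\pm$ off $A$. Given $Y$, the vectors $\zeta^+$ and $\zeta^-$ are
independent standard Gaussians. Given all the Gaussian variables, sample $q^+$
and $q^-$ independently from the Gibbs measures of $V^\pm(\cdot\,;\zeta^\pm)$.
Then
\begin{equation}\label{E:indep}
(\zeta^+,q^+),\quad(\zeta^-,q^-),\quad Y,\quad\xi'
\quad\text{are independent,}
\end{equation}
and their laws do not depend on the placement.

Let $\hat q^\pm$ equal $q^\mp$ on $A$ and $q^\pm$ off $A$. Define
\[
\mathcal E=V^+(\hat q^+;\xi^+)+V^-(\hat q^-;\tilde\xi)
-V^+(q^+;\zeta^+)-V^-(q^-;\zeta^-).
\]
The exchange preserves $\nu^\Lambda\otimes\nu^\Lambda$. So the average of
$e^{\mathcal E/T}$ over $q^\pm$ is
\[
\frac{\mathcal Z^+(\xi^+)\,\mathcal Z^-(\tilde\xi)}
{\mathcal Z^+(\zeta^+)\,\mathcal Z^-(\zeta^-)} .
\]
By Lemma~\ref{L:gauss}, the logarithm of this ratio has mean zero. Jensen's
inequality gives $\E\mathcal E\le0$.

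Let $\mathcal E_0$ be $\mathcal E$ with $\xi^-$ in place of $\tilde\xi$. The
term containing $\xi'$ has mean zero by \eqref{E:indep}. Averaging over
placements, we obtain
\begin{equation}\label{E:basic}
\I[\mathcal E_0]+\eps\sum_x\I\big[G_xf_x(\hat q^-)\big]\le0,
\quad G=\sum_I\big(\tfrac13Y_I-\tfrac19e_I\cdot\xi^-\big)e_I .
\end{equation}
These integrals converge absolutely, since the integrands vanish unless $z_0$
is within $C(1+\lambda K)$ of $\Lambda$.

\emph{The cost.} Call $x$ a frontier site if $\chi_y\ne\chi_x$ for some site
$y$ with $|y-x|\le R$. By Lemma~\ref{L:pd}, this event has $\I$-measure at most
$CK$. In $\mathcal E_0$ the terms $h_x$ cancel. At a site which is not a
frontier site, the terms $U_x$ and the disorder terms cancel too, and the
subsidy contributes at least $-4t\chi_x$. A frontier site contributes at least
\[
-4\|U_x\|_\infty-4t-2\eps(|\xi_x^+|+|\xi_x^-|).
\]
Since $\I[\chi_x]\le CK^2$ and $t\le\eps/K$, all these terms together
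contribute at least $-C\kappa KN^2$ to $\I[\mathcal E_0]$.

With $d=q^+-q^-$, the pair terms contribute
\[
\sum_{\{x,y\}}\Big(\frac{b_0}{N^2}+\frac b{|x-y|^w}\Big)
|\chi_x-\chi_y|\,d_xd_y .
\]
By \eqref{E:indep} we may average over $Y$ and the placement with $d$ held
fixed. The part with $b$ is then at least $-CbKN^2$, by \eqref{E:pd}. The part
with $b_0$ equals
\[
\frac{b_0}{N^2}\Big[\Big(\sum_x\chi_xd_x\Big)\Big(\sum_xd_x\Big)
-\Big(\sum_x\chi_xd_x\Big)^2\Big].
\]
The first product has a nonnegative average, because $\I[\chi_x]$ does not
depend on $x$. The square has average at most
$4\sum_{x,y}\I[\chi_x\chi_y]\le CK^4N^2$, and $K^4\le N^2$. Altogether,
\begin{equation}\label{E:cost}
\I[\mathcal E_0]\ge-C\kappa KN^2 .
\end{equation}

\emph{The gain.} Except at frontier sites,
\[
f_x(\hat q^-)=\chi_xf_x(q^+)+(1-\chi_x)f_x(q^-).
\]
We have $\E[|G_x|\mid Y]\le\sum_I(1+|Y_I|)e_{I,x}$. So by
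Lemma~\ref{L:lattice}(a), using this formula at every site changes the left
side of \eqref{E:basic} by at most $C\eps KN^2$.

Consider first the terms $\frac13Y_Ie_I$ of $G$. By \eqref{E:indep} we may
replace $f_x(q^\pm)$ by $\mu_x^\pm$ in them. Since $\E[Y_Ie_{I,x}]=0$, they
contribute exactly $\frac13\eps\Gamma N^2\Delta$.

For the remaining terms, note that
$e_I\cdot\xi^-=v_I^+\cdot\zeta^++v_I^-\cdot\zeta^-$. By \eqref{E:indep},
products of $\zeta^\pm$ with $f_x(q^\mp)$ have mean zero. These terms therefore
contribute
\[
-\frac\eps9\sum_\pm\E\sum_x\psi_x^\pm H_x^\pm,\qquad
H_x^\pm=\sum_{y\in\Lambda}D^\pm(x,y)\zeta_y^\pm ,
\]
where $\psi^\pm$ is evaluated at the disorder $\zeta^\pm$. Combining this with
\eqref{E:basic} and \eqref{E:cost} gives
\begin{equation}\label{E:gain}
\Gamma N^2\Delta\le\frac{C\kappa}\eps KN^2
+\frac13\sum_\pm\E\big[\psi^\pm\cdot H^\pm\big].
\end{equation}

\emph{The last term.} Let $P$ be the orthogonal projection that averages over
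each rectangle $Q$. Lemma~\ref{L:lattice}(c) gives
\[
\E(H^\pm_x)^2\le CK^2\log^2n,\qquad \E(H^\pm-PH^\pm)_x^2\le CK^2 .
\]
Since $|\psi_x^\pm|\le2$, we also have $\E|P\psi^\pm|^2\le2\rho^\pm N^2$. By
Cauchy--Schwarz,
\begin{align*}
\E[\psi^\pm\cdot H^\pm]
&=\E[P\psi^\pm\cdot H^\pm]+\E[\psi^\pm\cdot(H^\pm-PH^\pm)]\\
&\le CKN^2\big(\sqrt{\rho^\pm}\log n+1\big).
\end{align*}
Insert this and Lemma~\ref{L:lattice}(b) into \eqref{E:gain}. The lemma follows
because $0\le\Delta\le2$ and $\kappa\ge\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:response}]
We prove, first for $\gamma=1/2$ and then for $\gamma=3/4$, that every game
satisfying (i)--(iii) obeys
\begin{equation}\label{E:gamma}
m_\theta(t)-m_\theta(-t)\le\frac{C\kappa}{\eps(\log L)^\gamma}
\qquad(L\ge2,\ 0\le t\le\eps/L).
\end{equation}

For either exponent it suffices to treat $\theta\equiv1$. Indeed, write
$\eta_x=\theta_x\eta_x'+(1-\theta_x^2)^{1/2}\eta_x''$ with independent standard
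Gaussians. Condition on $\eta''$, absorb its terms in the $U_x$, and replace
$f_x$ by $\theta_xf_x$. This increases $\kappa$ by at most
$\eps N^{-2}\sum_x|\eta_x''|$, whose mean is at most $\kappa$. Then average
\eqref{E:gamma} over $\eta''$.

Let $n$ be the largest integer with $K^3=16^{3n}\le L$. If $n<2$, then $L$ is
bounded and \eqref{E:gamma} is trivial. Otherwise $n$ is comparable to
$\log L$. A change of $t$ is a shift of all the $\eta_x$, so
\[
m_\theta'(t)=\eps^{-1}\,\E\Big[\br{M_\theta}_{tN^2M_\theta}\sum_x\eta_x\Big]
\le N/\eps .
\]
If $N<K^2$, this gives $\Delta\le2/K$, which is enough. So assume $N\ge K^2$.
Lemma~\ref{L:exchange} with $\rho^\pm\le2$ gives
$\Delta\le C(\kappa/\eps+\log n)n^{-3/4}$. This proves \eqref{E:gamma} for
$\gamma=1/2$, for all games and all patterns.

We use that case to improve the bound on $\rho^\pm$. The potentials $V^\pm$ have
the form \eqref{E:V}, with $2\kappa$ in place of $\kappa$. Let $\Theta$ consist
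of the patterns with values $\pm1$ that are constant on each $Q$. Then
$\log(2|\Theta|)\le2N^2/\ell^2$, and $\rho^\pm$ is the left side of
\eqref{E:robust1} for the game $V^\pm$ with $W=0$. Apply Lemma~\ref{L:fluct}
with $s=\eps/\sqrt\ell$, together with \eqref{E:gamma} for $\gamma=1/2$ and
$L=\sqrt\ell$. This gives
\[
\rho^\pm\le\frac{C\kappa}{\eps\sqrt n}+\frac C{\sqrt\ell}
\le\frac{C\kappa}{\eps\sqrt n}.
\]
Hence $\sqrt{\rho^\pm}\log n\le C\kappa/\eps$. A second use of
Lemma~\ref{L:exchange} proves \eqref{E:gamma} for $\gamma=3/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:robust}]
The case $L<4$ is trivial. Otherwise apply Lemma~\ref{L:fluct} with
$s=\eps/\sqrt L$, and Theorem~\ref{T:response} with $\sqrt L$ in place of $L$.
The three additional terms are at most $2\kappa/(\eps\sqrt L)$, $C/\sqrt L$ and
$T/(\eps L^{3/2})$. The last occurs only in \eqref{E:robust2}.
\end{proof}

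\begin{thebibliography}{BMA}

\bibitem[AHP]{AHP} M. Aizenman, M. Harel and R. Peled, \emph{Exponential decay
of correlations in the 2D random field Ising model}, J. Stat. Phys. 180 (2020).

\bibitem[AW]{AW} M. Aizenman and J. Wehr, \emph{Rounding effects of quenched
randomness on first-order phase transitions}, Comm. Math. Phys. 130 (1990).

\bibitem[BMA]{BMA} P. Bhandari, V. Malik and S. R. Ahmad, \emph{Critical
behavior of the two-dimensional Coulomb glass at zero temperature}, Phys. Rev.
B 95 (2017).

\bibitem[Bi]{Bi} K. Binder, \emph{Random-field induced interface widths in
Ising systems}, Z. Phys. B 50 (1983).

\bibitem[BCK]{BCK} M. Biskup, L. Chayes and S. A. Kivelson, \emph{On the
absence of ferromagnetism in typical 2D ferromagnets}, Comm. Math. Phys. 274
(2007).

\bibitem[Bl]{Bl} L. Blume, \emph{The statistical mechanics of strategic
interaction}, Games Econom. Behav. 5 (1993).

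\bibitem[BK]{BK} J. Bricmont and A. Kupiainen, \emph{Phase transition in the 3d
random field Ising model}, Comm. Math. Phys. 116 (1988).

\bibitem[C]{C} M. Campbell, \emph{A Gibbsian approach to potential game
theory}, arXiv:cond-mat/0502112.

\bibitem[DHP]{DHP} P. Dario, M. Harel and R. Peled, \emph{Quantitative disorder
effects in low-dimensional spin systems}, Comm. Math. Phys. 405 (2024).

\bibitem[DW]{DW} J. Ding and M. Wirth, \emph{Correlation length of the
two-dimensional random field Ising model via greedy lattice animal}, Duke Math.
J. 172 (2023).

\bibitem[DX]{DX} J. Ding and J. Xia, \emph{Exponential decay of correlations in
the two-dimensional random field Ising model}, Invent. Math. 224 (2021).

\bibitem[DZ]{DZ} J. Ding and Z. Zhuang, \emph{Long range order for random field
Ising and Potts models}, Comm. Pure Appl. Math. 77 (2024).

\bibitem[E]{E} R. Eldan, \emph{Thin shell implies spectral gap up to polylog
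via a stochastic localization scheme}, Geom. Funct. Anal. 23 (2013).

\bibitem[FG]{FG} D. Fermi and A. Giuliani, \emph{Periodic striped states in
Ising models with dipolar interactions}, arXiv:2203.01249.

\bibitem[GS]{GS} A. Giuliani and R. Seiringer, \emph{Periodic striped ground
states in Ising models with competing interactions}, Comm. Math. Phys. 347
(2016).

\bibitem[IM]{IM} Y. Imry and S.-K. Ma, \emph{Random-field instability of the
ordered state of continuous symmetry}, Phys. Rev. Lett. 35 (1975).

\bibitem[LS]{LS} T. Leighton and P. Shor, \emph{Tight bounds for minimax grid
matching with applications to the average case analysis of algorithms},
Combinatorica 9 (1989).

\bibitem[MS]{MS} D. Monderer and L. S. Shapley, \emph{Potential games}, Games
Econom. Behav. 14 (1996).

\bibitem[RL]{RL} \emph{The rounding length of the planar random-bond Potts
model}, preprint, arXiv:2612.07742.

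\bibitem[T]{T} M. Talagrand, \emph{Upper and Lower Bounds for Stochastic
Processes}, 2nd ed., Springer, 2021.

\end{thebibliography}

\end{document}
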